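# Computing the action of the matrix exponential with a nearly instance-optimal automatic quadrature

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many shifted linear solves are needed to compute $e^Ab$, $\|b\|=1$, to a guaranteed tolerance $\epsilon$. The matrix may be non-normal and is only known to have its numerical range in the closed left half plane. We assume exact arithmetic and count solves and matrix-vector products. The cost on each individual input turns out to be governed by $d(\eta)$, the dimension needed to represent the trajectory $e^{tA}b$, $0\le t\le1$, to accuracy $\eta$. Every deterministic algorithm that accesses $A$ only through these operations, is not told its size, and is correct for all such matrices needs at least $d(2\epsilon)$ of them. Conversely, let $\ell=\lceil\log_2(\max\{2,\|Ab\|\}/\epsilon)\rceil$. We give an automatic quadrature that uses $O(\ell\,d(\eta))$ solves in $O(\ell)$ parallel rounds, where $\eta=\epsilon/\mathrm{poly}(\ell)$. A sequential version lowers the factor $\ell$ to $\ell/\log\ell+\log(1/\epsilon)$, and a factor of order $\ell/\log\ell$ is unavoidable.

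## 1 Introduction

For $A\in\mathbb C^{n\times n}$ and $b\in\mathbb C^n$, the solution of $u'=Au$, $u(0)=b$, is
$$u(t)=e^{tA}b,$$
and computing $u(1)$ is the basic step of exponential integrators [11]. For large stiff matrices, this is often done with quadrature formulas [16, 18] or rational Krylov methods [10]. Both spend most of their time on shifted systems $(zI-A)x=v$. Quadrature has the advantage that these systems are independent.

Good shifts are known when the spectrum is near the negative real axis. For other matrices, Tatsuoka, Sogabe, Kemmochi and Zhang [15] proposed an automatic quadrature based on the double exponential formula. It needs the rightmost eigenvalue, and it selects the mesh size from an error estimate that is not a bound. Tatsuoka, Miyatake and Sogabe [14] later obtained guaranteed accuracy by approximating $e^z$ on a rectangle containing a numerical range. The cost is then determined by the rectangle, however simple the particular solution may be.

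Shifts can also be adapted to the input, as in adaptive rational Krylov methods [7] and greedy rational interpolation [13]. Greedy selection has convergence rates comparable to the Kolmogorov widths of the family of resolvent vectors, with constants that depend on the conditioning of the shifted systems [1, 3, 6]. These results do not compare the cost with that of an arbitrary algorithm for the single vector $e^Ab$. Query lower bounds such as [4, 12] concern the worst input of a class.

We therefore ask how many solves a guaranteed result requires for a given pair $(A,b)$, and whether one automatic algorithm comes close to that number for all pairs. This is the question of instance optimality [8]. We answer it for matrices that are dissipative up to a similarity of condition number at most $\kappa$, in the deterministic exact-arithmetic model of Section 2. Let $d(\eta)$ be the trajectory dimension defined in (3), and let $\ell=\lceil\log_2(\kappa\max\{2,\|Ab\|\}/\epsilon)\rceil$.

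- Every algorithm that is correct on the whole class needs at least $d(2\epsilon)$ queries on every input, although only $u(1)$ is requested (Theorem 4.1).
- An adaptive bisection of the Bromwich line needs $O(\ell\,d(\eta))$ solves in $O(\ell)$ rounds, with $\eta=\epsilon/\mathrm{poly}(\kappa,\ell)$. It uses no information on the spectrum beyond $\kappa$. A sequential version has the factor $\ell/\log\ell+\log(\kappa/\epsilon)$ in place of $\ell$ (Theorem 3.3).
- Already for $\kappa=1$, a factor of order $\ell/\log\ell$ is necessary. So is this number of rounds, if the factor is to be polynomial in $\ell$ (Theorem 4.3).

Section 2 fixes the setting. Section 3 presents and analyzes the algorithms, Section 4 proves the lower bounds, and Section 5 concludes.

## 2 The Bromwich integral and the cost of an algorithm

Norms are Euclidean, $\|\cdot\|_F$ is the Frobenius norm, $\|b\|=1$, and $0<\epsilon\le1/4$. We write $z-A$ for $zI-A$.

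### 2.1 The class of matrices

For $\kappa\ge1$, let $\mathcal A_\kappa$ be the set of square matrices $A$ for which some Hermitian $G$ satisfies
$$I\preceq G\preceq\kappa^2I,\qquad A^{\mathsf H}G+GA\preceq0 .$$
The matrix $G$ need not be known. The class $\mathcal A_1$ consists of the dissipative matrices, those with numerical range in the closed left half plane. A finite element matrix $M^{-1}K$ with $M\succ0$ and $K\in\mathcal A_1$ has $\kappa=\operatorname{cond}(M)^{1/2}$; compare [14]. By Lyapunov's theorem, every matrix with spectrum in the open left half plane belongs to some $\mathcal A_\kappa$.

For $A\in\mathcal A_\kappa$, we have $\|e^{tA}\|\le\kappa$ for $t\ge0$ and $\|(z-A)^{-1}\|\le\kappa/\operatorname{Re}z$ for $\operatorname{Re}z>0$. If $g_1,\dots,g_N$ are analytic near the closed left half plane and bounded on it, then
$$\Big\|\sum_jg_j(A)v_j\Big\|\le\kappa\sup_{\operatorname{Re}z\le0}\Big(\sum_j|g_j(z)|^2\Big)^{1/2}\Big(\sum_j\|v_j\|^2\Big)^{1/2}.\tag{1}$$
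This is the matrix-valued von Neumann inequality, a consequence of the unitary dilation theorem [17], applied to the Cayley transform of $G^{1/2}AG^{-1/2}$.

Put $x(z)=(z-A)^{-1}b=\int_0^\infty e^{-zt}u(t)\,dt$. We use the improper integral
$$e^Ab=\frac1{2\pi}\int_{-\infty}^{\infty}e^sx(s)\,d\omega,\qquad s=1+i\omega .\tag{2}$$
The relation between $s$ and $\omega$ is kept throughout.

### 2.2 Reliable algorithms

An algorithm is deterministic and receives $b,\kappa,\epsilon$. It accesses $A$ only through *queries*. A query is a product $Av$ or $A^{\mathsf H}v$, or the solution of $(z-A)x=v$ or $(z-A^{\mathsf H})x=v$, for any $z\in\mathbb C$ and any $v$. For a singular system, any solution or any nonzero null vector is an admissible answer. A *round* is a set of queries submitted together. All other computation is exact and is not counted.

The algorithm is not told the size of $A$. Formally, vectors are finitely supported sequences, and $A$ is identified with $A\oplus0$.

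An algorithm is *$(\kappa,\epsilon)$-reliable* if its output is within $\epsilon$ of $e^Ab$ for all $A\in\mathcal A_\kappa$, all unit $b$, and all admissible answers. Its cost on an input is the largest number of queries in an admissible run.

For a fixed input $(A,b)$, let $\operatorname{opt}_\kappa(\epsilon)$ be the least cost of a $(\kappa,\epsilon)$-reliable algorithm on that input. The minimum includes algorithms designed for this one input, with its best shifts or its eigenvectors built in, provided that they remain correct on the other inputs.

Finally, the *trajectory dimension* $d(\eta)$ is the least dimension of a subspace $W$ such that
$$\frac1\tau\int_0^\tau\operatorname{dist}(u(t),W)^2\,dt\le\eta^2\qquad\text{for all }0<\tau\le1.\tag{3}$$
It is unchanged by padding with zeros, and $d(\eta)\ge1$ for $\eta<1$.

## 3 Computing $e^Ab$ by adaptive subdivision

We subdivide the line in (2) and assign one shifted solve to each interval. Subsection 3.1 shows that these solves determine the integrand on all but $O(d)$ of the intervals, however long they are. The algorithms in Subsection 3.2 refine only the exceptions.

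### 3.1 Approximation of the integrand

Let $\mathcal I_j=[\omega_j-h,\omega_j+h]$, $j=1,\dots,N$, be distinct intervals of a uniform partition of $\mathbb R$. Define
$$z_j=1+h+i\omega_j,\qquad\psi_j(s)=\frac h{z_j-s}.$$
Given approximations $\tilde x_j$ to $x(z_j)$, put
$$r_j=b-(z_j-A)\tilde x_j,\qquad X=h[x(z_1),\dots,x(z_N)],\qquad\tilde X=h[\tilde x_1,\dots,\tilde x_N].$$

**Proposition 3.1.** *Let $P$ be an orthogonal projector on $\mathbb C^N$ with $P_{kk}\le1/16$. Put $c=(I-P)e_k$ and*
$$f(s)=\sum_jc_j\psi_j(s),\qquad\tilde x(s)=\frac1{f(s)}\sum_jc_j\psi_j(s)\tilde x_j.\tag{4}$$
*For $\omega\in\mathcal I_k$, we have $|f(s)|\ge\sqrt2/4$ and*
$$b-(s-A)\tilde x(s)=\frac1{f(s)}\tilde X(I-P)e_k+\sum_j\frac{c_j\psi_j(s)}{f(s)}\,r_j.\tag{5}$$
*The $N+1$ scalar coefficients in (5) form a vector of norm at most $4$.*

For exact solves, (5) is Pradovera's residual identity for barycentric interpolants [13, Prop. 1]. The numbers $P_{kk}$ are the leverage scores of matrix sampling; see, e.g., [2].

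*Proof.* On $\mathcal I_k$ we have $|\psi_k(s)|\ge1/\sqrt2$. On the whole line, $|\psi_j(s)|\le1$, and Poisson summation gives
$$\sum_j|\psi_j(s)|^2\le\sup_{y\in\mathbb R}\sum_{m\in\mathbb Z}\frac1{1+(2m+y)^2}=\frac\pi2\coth\frac\pi2<2 .$$
Since $\|Pe_k\|=\sqrt{P_{kk}}\le1/4$, it follows that $|f(s)|\ge1/\sqrt2-\sqrt2/4=\sqrt2/4$.

Next, $b-(s-A)\tilde x_j=(z_j-s)\tilde x_j+r_j$. Multiplying by $c_j\psi_j/f$ and summing gives (5). Because $\|c\|\le1$, the coefficient vector has norm at most $\sqrt2/|f|\le4$. ∎

**Proposition 3.2.** *Let $A\in\mathcal A_\kappa$, let $W$ satisfy (3), and let $\Pi$ be the orthogonal projector onto $W^\perp$. If $h\ge\log(\kappa/\eta)$, then*
$$\|\Pi X\|_F\le8\eta,\qquad\|X\|_F\le4\kappa .$$

*Proof.* Put $\tau=\pi/h$. Since $\omega_j-\omega_k\in2h\mathbb Z$, the functions $e^{-i\omega_jt}$ are orthogonal on every interval $T$ of length $\tau$. Bessel's inequality gives
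$$\sum_j\Big\|\int_Te^{-i\omega_jt}v(t)\,dt\Big\|^2\le\tau\int_T\|v(t)\|^2dt .$$
The columns of $\Pi X$ are the integrals over $(0,\infty)$ for $v(t)=he^{-(1+h)t}\Pi u(t)$.

Split $v$ at $t=1$. For the first part, use the intervals $[k\tau,(k+1)\tau]$. By (3), the integral of $\|\Pi u\|^2$ over the portion of this interval in $[0,1]$ is at most $(k+1)\tau\eta^2$. For the second part, use $[1+k\tau,1+(k+1)\tau]$ and $\|u\|\le\kappa$. The triangle inequality yields
$$\|\Pi X\|_F\le\pi\eta\sum_{k\ge0}\sqrt{k+1}\,e^{-k\pi}+\pi\kappa e^{-h}\sum_{k\ge0}e^{-k\pi}\le4\eta+4\kappa e^{-h}\le8\eta .$$
In the same way, $\|X\|_F\le\pi\kappa\sum_{k\ge0}e^{-k\pi}\le4\kappa$. ∎

### 3.2 Algorithms

Take any $R\ge\max\{2,\|Ab\|\}$, and set
$$\ell=\lceil\log_2(\kappa R/\epsilon)\rceil\ge3,\qquad\delta=\frac{\epsilon}{100\kappa\ell^2}.$$
There are two versions of the method, with parameters
$$(q,\eta)=\Big(2,\frac\delta{16}\Big)\ \text{ (parallel)},\qquad(q,\eta)=\Big(\ell,\frac{\delta}{1000\kappa^2\ell^2}\Big)\ \text{ (sequential)}.$$
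In both, put
$$L=\lceil\log(\kappa/\eta)\rceil,\qquad J=\lceil2\ell/\log_2q\rceil,\qquad\Omega=Lq^J .$$
Since $1600\le\kappa/\eta\le10^5\ell^416^\ell$, we have
$$5\le L\le9\ell,\qquad J\le2\ell,\qquad4^\ell L\le\Omega\le9\ell^24^\ell.\tag{6}$$

The subdivision leaves a set $U$ on which the integrand has not been approximated. There we use a Gaussian-smoothed window and the trapezoidal rule. Let $U^+=\{\omega:\operatorname{dist}(\omega,U)\le L\}$ and
$$\chi(\omega)=\frac1{\sqrt{\pi L}}\int_{U^+}e^{-(\omega-\xi)^2/L}d\xi,\qquad\mathcal N=\{\omega\in\tfrac12\mathbb Z:\operatorname{dist}(\omega,U)\le3L\}.$$
The function $\chi$ is entire, and $0\le\chi\le1$ on $\mathbb R$. The output is
$$y=\frac1{2\pi}\int_{-\infty}^\infty(1-\chi(\omega))e^s\tilde x(s)\,d\omega+\frac1{4\pi}\sum_{\omega\in\mathcal N}\chi(\omega-iL)e^{s+L}x(s+L).\tag{7}$$

**Algorithm 1** (Automatic quadrature for $e^Ab$)

*Input:* $A\in\mathcal A_\kappa$, $b$, $\kappa$, $\epsilon$.

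1. Compute $Ab$ and the parameters. Make $[-\Omega,\Omega]$ the only active interval.
2. For the levels $i=0,\dots,J$, while active intervals remain, let $N$ be their number and $h=\Omega q^{-i}$ their half-length.
   - (a) Find $\tilde x_1,\dots,\tilde x_N$ with $\|r_j\|\le\delta/(2\kappa\sqrt N)$.
   - (b) Let $m$ be the least integer with $\sum_{j>m}\sigma_j(\tilde X)^2\le\delta^2$. Let $P$ be the projector onto the $m$ leading right singular vectors of $\tilde X$.
   - (c) Accept each $\mathcal I_k$ with $P_{kk}\le1/16$, and define $\tilde x(s)$ on it by (4). Reject the others.
   - (d) If $i<J$, split each rejected interval into $q$ equal children. These are the next active intervals.
3. Let $U$ be the union of the intervals rejected at level $J$. Put $\tilde x(s)=0$ on $U$ and $\tilde x(s)=b/s$ for $|\omega|>\Omega$.
4. Compute $x(s+L)$ for $\omega\in\mathcal N$ and return (7).

The parallel version performs Step 2(a) by $N$ independent exact solves. Its output is a quadrature formula $w_0b+\sum_jw_j(z_j-A)^{-1}b$, whose weights require only scalar integration.

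The sequential version reuses earlier solves. It maintains a rational Krylov space
$$V=\operatorname{span}\{(z-A)^{-k}b:1\le k\le\mu(z)\},$$
initially $\{0\}$, where finitely many shifts $z$ have multiplicity $\mu(z)>0$. *Extending $V$ by $z$* means raising $\mu(z)$ by one, which takes one solve. The action of $A$ on $V$ is known, so
$$\operatorname{res}_V(z)=\min_{v\in V}\|b-(z-A)v\|$$
requires no query. Level $0$ uses an exact solve. At later levels, Step 2(a) calls Algorithm 2 once for each interval rejected at the preceding level.

**Algorithm 2** (Step 2(a) for the children of one interval)

*Input:* the abscissa $\zeta$ of the parent and the abscissas $z_j$ of its children.

1. Extend $V$ by $\zeta$.
2. If some child has $\operatorname{res}_V(z_j)>\delta/(2\kappa\sqrt N)$, extend $V$ by one such $z_j$ and go to Step 1.
3. Return the residual minimizers as the $\tilde x_j$.

A child selected in Step 2 has residual zero afterwards, so Algorithm 2 terminates.

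**Theorem 3.3.** *Both versions are $(\kappa,\epsilon)$-reliable. For every $A\in\mathcal A_\kappa$ and unit vector $b$, the following hold with an absolute constant $C$.*

*(i) The parallel version uses at most $2\ell+3$ rounds, and its number of queries is at most*
$$C\,\ell\;d\Big(\frac{\epsilon}{1600\,\kappa\ell^2}\Big).$$

*(ii) The number of queries of the sequential version is at most*
$$C\Big(\frac\ell{\log\ell}+\log\frac\kappa\epsilon\Big)\,d\Big(\frac{\epsilon}{10^5\kappa^3\ell^4}\Big).$$

For example, let $A$ be skew-Hermitian with eigenvalues in $p$ intervals of unit length, and with extreme eigenvalues $\pm iR$. Taylor expansion on each interval gives $d(\eta)=O(p\log(1/\eta))$, so Algorithm 1 takes $O(p\ell^2)$ solves. In contrast, a rational function within $1/2$ of $e^z$ on the numerical range has degree at least $\lfloor R/\pi\rfloor$, because its real part changes sign at least $2\lfloor R/\pi\rfloor$ times there.

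We prove Theorem 3.3 in the next two subsections.

### 3.3 Error of the quadrature

Let $\operatorname{Re}z\le0$. If $0\le\phi\le1$ and $\int\phi\le4\Omega$, then rearrangement and (6) give
$$\int\frac{\phi(\omega)}{|s-z|}\,d\omega\le2\operatorname{arsinh}(2\Omega)\le7\ell.\tag{8}$$
The inequality $\operatorname{erfc}(t)\le e^{-t^2}$ for $t\ge0$ and the definition of $\chi$ give, for real $\omega$ and $a$,
$$1-\chi\le e^{-L}\ \text{on }U,\qquad\chi(\omega)\le e^{-\operatorname{dist}(\omega,U^+)^2/L},\qquad|\chi(\omega-ia)|\le e^{a^2/L}\chi(\omega).\tag{9}$$

Put $r(s)=b-(s-A)\tilde x(s)$. By (2) and (7), $e^Ab-y=E_1+E_2+E_3$. Here $E_1$ and $E_2$ are the integrals of
$$\frac1{2\pi}(1-\chi)e^s(s-A)^{-1}r(s)$$
over $|\omega|>\Omega$ and $|\omega|\le\Omega$, respectively. The term $E_3$ is the difference between $\frac1{2\pi}\int\chi e^sx(s)\,d\omega$ and the sum in (7).

We first bound $E_1$. For $|\omega|>\Omega$, we have $r(s)=Ab/s$. By (1), the Cauchy–Schwarz inequality and (6),
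$$\|E_1\|\le\kappa R\,\frac e{2\pi}\sqrt{\frac2\Omega}\sqrt\pi\le\frac{e\,\epsilon}{\sqrt{2\pi L}}<\frac\epsilon2 .$$

Next, we bound $E_2$. Form a matrix $Z$ from the column $\delta b$ and, for every level, the columns of $\tilde X(I-P)$ and the vectors $r_j$. Then
$$\|Z\|_F^2\le\delta^2+(J+1)(\delta^2+\delta^2/4)\le(2\ell\delta)^2 .$$
The accepted intervals and $U$ partition $[-\Omega,\Omega]$, apart from endpoints. By Proposition 3.1, and because $1-\chi\le e^{-L}\le\delta$ on $U$, we can write
$$(1-\chi)r(s)=Z\,c(\omega),\qquad\|c(\omega)\|\le4.$$
By (8), the vector function
$$g(z)=\frac1{2\pi}\int_{-\Omega}^\Omega\frac{e^sc(\omega)}{s-z}\,d\omega$$
has norm at most $14\ell$ on the closed left half plane. Hence (1) gives $\|E_2\|\le28\kappa\ell^2\delta=0.28\,\epsilon$.

Finally, we bound $E_3$, which vanishes if $U$ is empty. Fix $z$ with $\operatorname{Re}z\le0$, and let $F(\omega)=\chi(\omega)e^s/(2\pi(s-z))$. For $0\le a\le2L$, (9) gives
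$$|F(\omega-ia)|\le\frac{e^{a+a^2/L}\,\chi(\omega)}{2|s-z|}.\tag{10}$$
We may therefore move the integral of $F$ to $\operatorname{Im}\omega=-L$.

We use the following bound [16, Thm. 5.1]. If a function is analytic and decays uniformly in a strip of half-width $L$, and its $L^1$ norm on each horizontal line is at most $M$, then the trapezoidal rule with step $1/2$ on the central line has error at most $2M/(e^{4\pi L}-1)$. By (8) and (10), we can take $M=\frac72\ell e^{6L}$. Thus the infinite trapezoidal sum has error at most $\ell e^{-L}$.

A node outside $\mathcal N$ has distance $D>2L$ from $U^+$. By (9) and (10), its term in the sum is at most $e^{2L-2D}/(4|s-z|)$. Comparing with (8), the omitted nodes in $[-2\Omega,2\Omega]$ contribute at most $\frac12(7\ell+1)e^{-2L}$. For the remaining nodes, $D\ge2L+|\omega|-2\Omega$, so they contribute at most $e^{-2L}$. The total scalar error is therefore at most $2\ell e^{-L}$, and (1) gives
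$$\|E_3\|\le2\kappa\ell e^{-L}\le2\ell\eta<0.01\,\epsilon .$$
Adding the three bounds proves $\|e^Ab-y\|<\epsilon$.

### 3.4 Number of shifted solves

Let $d=d(\eta)$, and let $W$ be a corresponding subspace. Every level has $h\ge L$, so Proposition 3.2 applies. Step 2(a) gives $\|\tilde X-X\|_F\le\delta/2$. Consequently,
$$\|\Pi\tilde X\|_F\le8\eta+\delta/2\le\delta,$$
and the Eckart–Young theorem shows that $m\le d$. Since $\sum_kP_{kk}=m$, **at most $16d$ intervals are rejected at each level**. In particular, $|\mathcal N|\le16d(16L+1)$.

The parallel version thus makes at most $2+32dJ+16d(16L+1)$ queries in at most $J+3$ rounds. With (6), this proves (i).

For (ii), let $K$ be the total number of children selected in Step 2 of Algorithm 2. All calls together use at most $16dJ+2K$ solves. We bound $K$ with a determinant argument of the kind used for greedy algorithms in [6].

Suppose that a child with abscissa $z$ and half-length $h$ is selected. Let $V$ and $V^+$ be the spaces before and after the immediately preceding extension by $\zeta$. For $v\in V$, partial fractions show that
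$$v^+=(\zeta-A)^{-1}\big(b+(\zeta-z)v\big)\in V^+ .$$
The same expression with $x(z)$ in place of $v$ equals $x(z)$. Hence
$$b-(z-A)v^+=(\zeta-z)(z-A)(\zeta-A)^{-1}(x(z)-v).$$
We have $|\zeta-z|\le\sqrt2\,qh$ and $\operatorname{Re}\zeta\ge qh$, so $\|(z-A)(\zeta-A)^{-1}\|\le(1+\sqrt2)\kappa$. It follows that
$$\operatorname{res}_{V^+}(z)\le4\kappa q\operatorname{dist}(hx(z),V).$$
Using the selection rule, $q=\ell$ and $N\le16\ell d$, we obtain
$$\operatorname{dist}(hx(z),V)^2\ge\frac{\delta^2}{1024\,\kappa^4\ell^3d}\ge\frac{512\,\ell\eta^2}d.\tag{11}$$

Let $Y$ have the selected vectors $hx(z)$ as columns, in order. The space $V$ in (11) contains all earlier columns, so $\det(Y^{\mathsf H}Y)\ge(512\ell\eta^2/d)^K$. On the other hand, $Y$ consists of distinct columns of the matrices $X$ of at most $2\ell$ levels. Proposition 3.2 gives
$$\sum_j\sigma_j(Y)^2\le32\ell\kappa^2,\qquad\sum_{j>d}\sigma_j(Y)^2\le128\ell\eta^2 .$$
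If $K\ge2d$, the arithmetic–geometric mean inequality yields
$$\Big(\frac{512\ell\eta^2}d\Big)^K\le\Big(\frac{32\ell\kappa^2}d\Big)^d\Big(\frac{128\ell\eta^2}d\Big)^{K-d},$$
that is, $2^{K-d}\le(\kappa/(4\eta))^d$. In either case, $K\le2dL$.

The total cost is therefore $O(d(J+L))$. Since $J=O(\ell/\log\ell)$ and $L=O(\log(\kappa/\epsilon)+\log\ell)$, this proves (ii) and completes the proof of Theorem 3.3. ∎

## 4 Lower bounds

Both bounds use a resisting oracle, as in [12]. Define the *witness* of a query to be the submitted vector for a product and the returned vector for a solve. An answer for $A$ with witness $w$ is also admissible for $A'$ if $A'w=Aw$. For an adjoint query, the condition is $A'^{\mathsf H}w=A^{\mathsf H}w$.

### 4.1 A lower bound for every input

**Theorem 4.1.** *For every $A\in\mathcal A_\kappa$ and unit vector $b$, every run of a $(\kappa,\epsilon)$-reliable algorithm makes at least $d(2\epsilon)$ queries.*

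We couple the unexplored directions to additional oscillators, which store whatever leaves the explored subspace until time $1$. Oscillator baths of this kind are classical in statistical mechanics [9].

*Proof.* Consider a run with $m$ queries. Pad $A$ so that all vectors of the run, including the output, lie in $\mathbb C^n$, and take $G$ as in Subsection 2.1. Let $W$ be spanned by the witnesses, where each witness $w$ of an adjoint query is replaced by $G^{-1}w$. Then $\dim W\le m$. Let $\Pi$ be the orthogonal projector of $\mathbb C^n$ onto $W^\perp$. We show that $W$ satisfies (3) with $\eta=2\epsilon$.

Fix $0<\tau\le1$ and an integer $K\ge2$. For $|k|<K$, put $g_k=\sqrt{(1-|k|/K)/\tau}$. Let $B$ be the block column with blocks $g_k\Pi$, let $D=\operatorname{diag}(2\pi ikI_n)$, and define
$$A_K=\begin{pmatrix}A&-G^{-1}B^{\mathsf H}\\B&D\end{pmatrix}.$$
The Hermitian part of $(G\oplus I)A_K$ is that of $GA\oplus0$, so $A_K\in\mathcal A_\kappa$. Since $BW=\{0\}$, the run is also admissible for $A_K$.

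Write $e^{tA_K}b=(v(t),(y_k(t))_k)$. The output has no component in the new coordinates, so reliability gives
$$\sum_k\|y_k(1)\|^2\le\epsilon^2.\tag{12}$$
With $\phi=\Pi v$, the differential equations become
$$y_k(t)=g_k\int_0^te^{2\pi ik(t-r)}\phi(r)\,dr,\qquad v'(t)=Av(t)-\frac1\tau G^{-1}\int_0^tF_K(t-r)\phi(r)\,dr.\tag{13}$$
Here $F_K(t)=\sum_{|k|<K}(1-|k|/K)e^{2\pi ikt}$ is the Fejér kernel. It is nonnegative and has integral $1$ on $[0,1]$.

On $[0,1]$, we have $\|v\|\le\kappa$ and hence $\|v'\|\le\kappa(\|A\|+1/\tau)$. Thus the Fourier coefficients of $\phi$ satisfy $\|\hat\phi_k\|=O(1/|k|)$, uniformly in $K$. Since $y_k(1)=g_k\hat\phi_k$, Parseval's identity and (12) give, as $K\to\infty$,
$$\frac1\tau\int_0^1\|\phi\|^2dt\le\epsilon^2+\frac1\tau\sum_{k\in\mathbb Z}\min\Big\{1,\frac{|k|}K\Big\}\|\hat\phi_k\|^2=\epsilon^2+o(1).\tag{14}$$

Next, we compare $v$ with $u$. The semigroup $e^{rA}$ is contractive in the norm $\|G^{1/2}\cdot\|$. Since $G\succeq I$, this implies $\|e^{rA}G^{-1}\|\le1$. Variation of constants in (13), followed by the Cauchy–Schwarz inequality and (14), gives
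$$\|u(t)-v(t)\|\le\frac1\tau\int_0^\tau\|\phi(r)\|\,dr\le\epsilon+o(1)\qquad(0\le t\le\tau).$$
Combining this with (14), we find
$$\Big(\frac1\tau\int_0^\tau\|\Pi u\|^2dt\Big)^{1/2}\le2\epsilon+o(1).$$
The left side does not depend on $K$, and $W$ does not depend on $\tau$. Letting $K\to\infty$ proves the theorem. ∎

Theorem 4.1 gives $d(\eta)\le\operatorname{opt}_\kappa(\eta/2)$. Inserting this into Theorem 3.3 yields the comparison with all other algorithms.

**Corollary 4.2.** *On every input with $A\in\mathcal A_\kappa$ and $\|b\|=1$, the parallel and sequential versions cost at most*
$$C\ell\,\operatorname{opt}_\kappa\Big(\frac{\epsilon}{3200\,\kappa\ell^2}\Big)\qquad\text{and}\qquad C\Big(\frac\ell{\log\ell}+\log\frac\kappa\epsilon\Big)\operatorname{opt}_\kappa\Big(\frac{\epsilon}{2\cdot10^5\kappa^3\ell^4}\Big),$$
*respectively.*

### 4.2 Necessity of the logarithmic factor

**Theorem 4.3.** *Let $k,N\ge1$ be integers, let $Q\ge1$, and suppose that*
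$$R/\epsilon\ge\big(10^5(N+1)^3k^2Q^2\big)^{k+1}.$$
*For every $(1,\epsilon)$-reliable algorithm, there are a skew-Hermitian $A$ and a unit vector $b$ with*
$$\|Ab\|\le R,\qquad\operatorname{opt}_1(\epsilon/Q)\le2,$$
*on which some run uses more than $k$ rounds, or more than $N$ queries in one round.*

To interpret this, fix $c\ge1$, put $\ell=\lceil\log_2(R/\epsilon)\rceil$, and take $Q=N=\lceil\ell^c\rceil$. For large $\ell$, the hypothesis holds with $k$ of order $\ell/\log\ell$. Every reliable algorithm therefore spends at least that order of queries on some input for which two suffice at tolerance $\epsilon/\ell^c$.

For $\kappa=1$, the factor of the sequential version is thus optimal up to a constant whenever $\log(1/\epsilon)=O(\ell/\log\ell)$. For fixed $\epsilon$, the optimal factor is $\Theta(\log R/\log\log R)$. Moreover, any algorithm whose factor is polynomial in $\ell$ needs at least order $\ell/\log\ell$ rounds.

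The proof keeps moving an eigenvalue in a way that the queries cannot detect. Fix $0<\theta\le1/10$, and put $K=N+1$ and $M=2\sqrt K/\theta$. A *configuration with gap $g$* is a tuple $(\mathcal H,H,\lambda,y,p)$ with the following properties.

- $H$ is Hermitian on the finite-dimensional space $\mathcal H$ and is extended by zero on $\mathcal H^\perp$.
- $y\in\mathcal H$ is a unit vector with $Hy=\lambda y$. The eigenvalues of $H$ on $\mathcal H\ominus y$ have distance at least $g$ from $\lambda$.
- $p\in\mathcal H$ satisfies $p^{\mathsf H}y=1$ and $\|p\|\le M$.

**Lemma 4.4.** *Let a configuration with gap $g$ be given.*

*(a) For any $\zeta_1,\dots,\zeta_N\in\mathbb C$ and any $K$-dimensional space $\mathcal F\perp\mathcal H$, there is a configuration $(\mathcal H\oplus\mathcal F,H',\lambda',y',p')$ with gap $g\theta^2/(800K^3)$ such that:*

1. *$H'w=Hw$ whenever $w$ is orthogonal to $p$ and $\mathcal F$;*
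2. *$p'\in\mathcal F$, and $p'\in(\bar\zeta_j-H')\mathcal F$ for every $j$;*
3. *$\|y'-y\|\le3\theta/2$ and $\|H'\|\le\|H\|+g/10$.*

*(b) If $g\ge25\pi M^2$, then for some real $t$, the matrix $H+tpp^{\mathsf H}$ has the eigenvalue $\lambda+\pi$, with a unit eigenvector within $\theta$ of $y$.*

The lemma is proved in Appendix A.

*Proof of Theorem 4.3.* Set $\theta=1/(10kQ)$, $\Gamma=800K^3/\theta^2$ and $g_0=\Gamma^{k+1}\le R/\epsilon$. Take
$$b=\sqrt{1-4\epsilon^2}\,e_1+2\epsilon e_2,$$
and start from $\mathcal H=\operatorname{span}\{e_2\}$, $H=0$, $y=p=e_2$, with gap $g_0$. We maintain that all answers so far are admissible for $A=iH$ and that all witnesses are orthogonal to $p$.

Suppose that a round of at most $N$ queries is submitted. For a matrix $iH'$ with $H'$ Hermitian, the answer $x$ to the $j$th solve satisfies $(\zeta_j-H')x\in\operatorname{span}\{v_j\}$, where $\zeta_j$ and $v_j$ depend only on the query. Choose $\mathcal F$ orthogonal to $e_1$, to $\mathcal H$, and to every vector submitted or returned so far. Apply Lemma 4.4(a), adding arbitrary shifts if there are fewer than $N$, and answer according to $iH'$.

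The old answers remain admissible by property 1. Since $p'\in\mathcal F$, it is orthogonal to the old witnesses and to those of the new products. For a new solve, write $p'=(\bar\zeta_j-H')\xi$ with $\xi\in\mathcal F$. Then $p'^{\mathsf H}x=\xi^{\mathsf H}(\zeta_j-H')x=0$. Thus both conditions persist.

After at most $k$ rounds, the current configuration satisfies
$$g\ge\Gamma\ge25\pi M^2,\qquad\|H\|\le g_0/5,\qquad\|y-e_2\|\le0.15/Q,\qquad He_1=0 .$$
In particular, $\|Ab\|\le2\epsilon\|H\|\le R$.

Also, $b$ is within $\epsilon/Q$ of $\tilde b=\sqrt{1-4\epsilon^2}\,e_1+2\epsilon y$. Consider the algorithm that, for this $b$, checks $Ae_1=0$ and $Ay=i\lambda y$, and returns the then known vector $e^A\tilde b$ if both hold. In all other cases it runs Algorithm 1 with tolerance $\epsilon/Q$. It is $(1,\epsilon/Q)$-reliable, so $\operatorname{opt}_1(\epsilon/Q)\le2$.

If the given algorithm submits more than $N$ queries in one of these rounds, or begins round $k+1$, the current matrix proves the theorem. Otherwise it has stopped. Let $H''$ be the matrix of Lemma 4.4(b). The run is admissible for $iH''$, because $p$ is orthogonal to all witnesses. But
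$$\|e^{iH}e_2-e^{i\lambda}e_2\|\le0.3,\qquad\|e^{iH''}e_2+e^{i\lambda}e_2\|\le0.5 .$$
Hence $\|e^{iH}b-e^{iH''}b\|\ge2.4\,\epsilon$, which contradicts reliability. ∎

## 5 Conclusion

For matrices in $\mathcal A_\kappa$, the trajectory dimension determines the query cost of a guaranteed value of $e^Ab$ on each input, up to a logarithmic factor in the cost and a factor $\mathrm{poly}(\kappa,\ell)$ in the tolerance. An automatic quadrature attains this bound without computing eigenvalues or a numerical range. For dissipative matrices and fixed tolerance, the optimal factor in the cost is $\Theta(\log R/\log\log R)$.

When $\log(1/\epsilon)$ is comparable to $\ell$, the upper and lower bounds on this factor still differ by $\log\ell$. The lower bounds do not cover randomized algorithms or algorithms that use the size or the entries of $A$. The constants have not been optimized, and the algorithms have not been tested numerically. In particular, the weights of the sum in (7) can be exponentially large in $L$, so a floating-point implementation needs a separate analysis.

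## Appendix A. Proof of Lemma 4.4

Write $p=y+r$, where $r\perp y$ and $\|r\|\le M$. For $0<\mu\le g/(25M^2)$, let $S$ be the inverse of $\lambda+\mu-H$ on $\mathcal H\ominus y$, so that $\|S\|\le2/g$. Put $w=y+\mu Sr$ and $\nu=p^{\mathsf H}w=1+\mu r^{\mathsf H}Sr\in\mathbb R$. Then
$$(\lambda+\mu-H)w=\mu p,\qquad\|w-y\|\le\theta/25,\qquad|\nu-1|\le0.08.\tag{15}$$
Normalizing a vector of norm at least $1$ does not increase its distance from the unit vector $y$. Hence (b) follows with $\mu=\pi$ and $t=\pi/\nu$.

For (a), let $f_0,\dots,f_{K-1}$ be an orthonormal basis of $\mathcal F$, and set
$$\gamma=\frac g{100K^2M^2},\qquad\beta_j=\lambda+\beta+4Kj\gamma,\qquad B=\sum_j\beta_jf_jf_j^{\mathsf H},\qquad a=\theta\gamma\sum_jf_j .$$
Here $\beta\in[0,\gamma]$ is chosen so that no $\beta_j$ is one of the shifts. Resolvents of $B$ are taken on $\mathcal F$.

The $N$ linear conditions $a^{\mathsf H}(\bar\zeta_j-B)^{-1}\tilde p=0$ have a nonzero solution $\tilde p\in\mathcal F$. Scale it so that a coordinate of largest modulus, say the $m$th, equals $1$. Put $\lambda'=\beta_m+\gamma$ and $\mu=\lambda'-\lambda$. Then $0<\mu\le4K^2\gamma=g/(25M^2)$, so (15) applies. Define
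$$t=\frac\mu\nu-a^{\mathsf H}(\lambda'-B)^{-1}a,\qquad H'=H+B+tpp^{\mathsf H}+pa^{\mathsf H}+ap^{\mathsf H}.$$
Property 1 is immediate. If $\xi=(\bar\zeta_j-B)^{-1}\tilde p$, then $a^{\mathsf H}\xi=0$, so $(\bar\zeta_j-H')\xi=\tilde p$. Thus property 2 holds for every multiple of $\tilde p$.

We next find the eigenvector. Since $\sum_{j\ne m}\gamma/|\lambda'-\beta_j|\le(K-1)/(4K-1)\le1/4$, we have
$$\|(\lambda'-B)^{-1}a\|\le\tfrac54\theta,\qquad a^{\mathsf H}|\lambda'-B|^{-1}a\le\tfrac54\theta^2\gamma,\qquad|\tilde p^{\mathsf H}(\lambda'-B)^{-1}a|\ge\tfrac34\theta .$$
In particular, $|t|\le5K^2\gamma$. By (15) and the choice of $t$, the vector
$$\tilde y=w+\nu(\lambda'-B)^{-1}a$$
satisfies $H'\tilde y=\lambda'\tilde y$. Moreover, $\tilde y-y\perp y$ and $\|\tilde y-y\|\le3\theta/2$. Hence $y'=\tilde y/\|\tilde y\|$ satisfies
$$\|y'-y\|\le3\theta/2,\qquad|\tilde p^{\mathsf H}y'|\ge\frac{0.92\cdot0.75\,\theta}{1.15}>\frac\theta2 .$$
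As $\|\tilde p\|\le\sqrt K$, the multiple $p'$ of $\tilde p$ with $p'^{\mathsf H}y'=1$ has norm at most $M$. Also,
$$\|H'\|\le\|H\|+4K^2\gamma+|t|M^2+M\|a\|\le\|H\|+g/10 .$$
This proves property 3.

It remains to bound the gap. The compression of $H'-\lambda'$ to $(\mathcal H\ominus y)\oplus\mathcal F$ is $\Delta+E$, where
$$\Delta=(H-\lambda')\oplus(B-\lambda'),\qquad E=trr^{\mathsf H}+ra^{\mathsf H}+ar^{\mathsf H}.$$
We have $|\Delta|\succeq\gamma I$, $\||\Delta|^{-1/2}r\|^2\le2M^2/g$ and $\||\Delta|^{-1/2}a\|^2\le\gamma$. Therefore
$$\big\||\Delta|^{-1/2}E|\Delta|^{-1/2}\big\|\le\frac{2|t|M^2}g+2\sqrt{\frac{2M^2\gamma}g}<\frac12 .$$
Since $|\Delta|^{-1/2}\Delta|\Delta|^{-1/2}$ is unitary, $\|(\Delta+E)^{-1}\|\le2/\gamma$. Thus $\|(H'-\lambda')v\|\ge\gamma\|v\|/2$ on a hyperplane of $\mathcal H\oplus\mathcal F$. On this space, $H'$ therefore has at most one eigenvalue, counted with multiplicity, at distance less than $\gamma/2$ from $\lambda'$. That eigenvalue is $\lambda'$, and $\gamma/2=g\theta^2/(800K^3)$. ∎
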